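\documentclass{article}
\usepackage{amsmath, amsfonts, amsthm, amssymb}

\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{lma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}

\title{Dimension and H\"older exponents for optimal couplings of self-similar measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We describe the fine structure of the coupling which realises the 2nd Wasserstein distance between two self-similar measures $\mu$ and $\nu$ on $\R^d$, neither of which lies in a hyperplane. No separation condition is imposed. We prove that this coupling is exact dimensional, and compute its dimension and the almost everywhere H\"older exponent of the Brenier map, under a hypothesis on finitely many projections. The hypothesis holds whenever the measures come from the same iterated function system, or $d\leq 2$, or one of them is Lebesgue measure on a cube, or both rotation groups are irreducible. The formulae involve projections of $\mu$ and $\nu$ onto mutually orthogonal subspaces. In the irreducible case the H\"older exponent is $\dim\mu/\dim\nu$ and the dimension is $\max\{\dim\mu,\dim\nu\}$, and we obtain the same dimension for the $\rho$th Wasserstein distance for all $1<\rho<\infty$.
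\end{abstract}

\section{Introduction}

Behind a Wasserstein distance lies an optimal coupling, a measure on the product space which records where each piece of mass is sent. Fraser \cite{fraser} began the study of these objects for self-similar measures. For two maps on the unit interval with a common ratio and the open set condition, he computed the 1st and 2nd moments of the self-similar couplings and found one which realises the 1st distance. He asked whether such couplings realise the Wasserstein distances in general, and raised the problems of overlaps, unequal ratios, more maps, other moments and higher dimensions. Later work has given formulae and algorithms for the 1st distance on the line \cite{cipriano, CJ, CP} and general upper bounds \cite{kloeckner}.

On the line the optimal coupling is the monotone rearrangement. In higher dimensions there is no formula for it, and it need not inherit any self-similarity from its marginals. In this paper we show that its local scaling can nevertheless be computed exactly. For any two self-similar measures generated by the same system in $\R^d$, with attractor not contained in a hyperplane, the optimal coupling $\gamma$ for the 2nd distance satisfies
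\begin{equation}\label{headline}
\dim\gamma \ = \ \dim\mu+\dim\nu-\min_V\big(\dim P_{V^\perp}\mu+\dim P_V\nu\big).
\end{equation}
Here $P_V$ denotes orthogonal projection, and $V$ runs over the linear subspaces invariant under the orthogonal parts of the maps, including $\{0\}$ and $\R^d$. We also find the H\"older exponent of the optimal map at almost every point. Both results extend to many pairs generated by different systems, including all such pairs in the plane. Overlaps and unequal ratios are allowed throughout.

\subsection{Optimal couplings}

For $\rho\geq1$, a coupling $\gamma$ of two compactly supported probability measures on $\R^d$ is \emph{$W_\rho$-optimal} if it minimises $\int|x-y|^\rho\,d\gamma$ among measures with the same marginals. The support of a $W_2$-optimal coupling is \emph{cyclically monotone}, that is, it lies in the graph of the subdifferential $\partial\phi$ of a convex function \cite[Chapter 5]{villani}. We may take $\phi$ finite on $\R^d$, and we call it a \emph{potential}. Its gradient is the \emph{Brenier map}. Adding subgradient inequalities shows that any three points of a cyclically monotone set satisfy
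\begin{align}
\langle x'-x,\,y'-y\rangle \ &\geq \ 0, \label{two}\\
\langle x''-x,\,y'-y\rangle \ &\leq \ \langle x'-x,\,y'-y\rangle+\langle x''-x,\,y''-y\rangle. \label{three}
\end{align}

Minty \cite{minty} observed that (\ref{two}) places the set on a $d$-dimensional Lipschitz graph, and McCann, Pass and Warren \cite{MPW} extended this to other costs. Thus the dimension of an optimal coupling of self-similar measures lies between $\max\{\dim\mu,\dim\nu\}$ and $\min\{d,\dim\mu+\dim\nu\}$. We know of no sharper general estimate for $d\geq2$. The regularity theory of Caffarelli \cite{caffarelli}, and its extension to doubling measures by Jhaveri and Savin \cite{JS}, gives H\"older continuity under convexity assumptions on the supports, and does not identify the exponent at typical points of a singular measure. Transport maps for multifractal random measures were constructed by Rhodes and Vargas \cite{RV}.

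\subsection{Self-similar measures and their projections}\label{setting}

Let $S_i(x)=r_iO_ix+z_i$ be finitely many similarities of $\R^d$, with $0<r_i<1$ and $O_i$ orthogonal, and let $\mu=\sum_ip_iS_i\mu$ be the self-similar measure for a probability vector with positive entries. The \emph{rotation group} $G$ is the closed group generated by the $O_i$. Let $\nu$ be a second self-similar measure on $\R^d$, with its own system and rotation group. \emph{We always assume that neither measure is supported on an affine hyperplane.}

A measure $\eta$ is \emph{exact dimensional} if $\log\eta(B(x,r))/\log r$ converges almost everywhere, as $r\to0$, to a constant $\dim\eta$. Self-similar measures have this property \cite{FH}, and we write
\[
s=\dim\mu,\qquad t=\dim\nu.
\]
By a theorem of Falconer and Jin \cite[Theorem 3.1]{FJ}, for each linear subspace $U$ there is a number $f(U)$ such that $P_{OU}\mu$ is exact dimensional, of dimension $f(U)$, for Haar almost every $O\in G$. (They state this for orientation preserving maps. In general, replace $O_i$ by $O_i\oplus\det O_i$ on $\R^{d+1}$.) So $f(U)=\dim P_U\mu$ if $G$ is finite or $U$ is $G$-invariant. Define $g(U)$ in the same way for $\nu$, and for $a,b>0$ put
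\[
\Phi(a,b) \ = \ \min_V\big(a\,f(V^\perp)+b\,g(V)\big),
\]
where $V$ runs over all linear subspaces of $\R^d$.

We shall see in Proposition \ref{basic} that $\Phi(1,\lambda)$ is attained by a smallest subspace $V_\lambda^-$ and a largest subspace $V_\lambda^+$, and that $\Phi(1,\cdot)$ is piecewise linear. Call a subspace \emph{critical} if it equals $V_\lambda^\pm$ for some $\lambda$ which is not a corner of $\Phi(1,\cdot)$. There are finitely many critical subspaces. The pair $(\mu,\nu)$ is \emph{regular} if, for each critical $V$,
\begin{equation}\label{regular}
\begin{gathered}
P_{V^\perp}\mu \text{ has upper local dimension at most } f(V^\perp) \text{ almost everywhere,}\\
P_V\nu \text{ has upper local dimension at most } g(V) \text{ almost everywhere.}
\end{gathered}
\end{equation}
Finally, $\mu$ is \emph{balanced} if $f(U)\geq (s/d)\dim U$ for every $U$, and similarly for $\nu$.

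\section{Results}

It costs nothing to allow densities. Throughout, $\mu'\ll\mu$ and $\nu'\ll\nu$ are probability measures and, unless we say otherwise, $\gamma$ is a $W_2$-optimal coupling of $\mu'$ and $\nu'$.

\subsection{The dimension and the H\"older exponent}

The first theorem gives the mass of a typical product of balls, for any relation between the two radii.

\begin{thm}\label{dimension}
Suppose that $(\mu,\nu)$ is regular and let $a,b>0$. For $\gamma$-almost every $(x,y)$,
\[
\lim_{r\to0}\frac{\log\gamma\big(B(x,r^a)\times B(y,r^b)\big)}{\log r} \ = \ as+bt-\Phi(a,b).
\]
In particular, $\gamma$ is exact dimensional and $\dim\gamma=s+t-\Phi(1,1)$. Without regularity, the upper limit is still at most $as+bt-\Phi(a,b)$.
\end{thm}

The proof is completed in Section \ref{dimensionproof}. The hypothesis is automatic in the cases of most interest.

\begin{prop}\label{cases}
The pair $(\mu,\nu)$ is regular in each of the following situations.
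\begin{itemize}
\item[(1)] The rotation groups coincide, for example because the systems do. In this case Theorem \ref{dimension} gives (\ref{headline}).
\item[(2)] Each rotation group is finite or contains $SO(d)$. This is always so for $d\leq2$.
\item[(3)] One of the measures is normalised Lebesgue measure on a cube.
\item[(4)] Both measures are balanced.
\end{itemize}
Moreover, a self-similar measure is balanced if its rotation group acts irreducibly on $\R^d$.
\end{prop}

The second theorem concerns the exponent
\[
\kappa \ = \ \min\left\{\frac{f(V^\perp)}{t-g(V)} \ : \ g(V)<t\right\}.
\]
The base point in it is typical, but the nearby points are arbitrary.

\begin{thm}\label{holder}
Suppose that $(\mu,\nu)$ is regular. Let $\Gamma$ be any compact cyclically monotone set containing $\supp\gamma$, such as $\supp\gamma$ or the graph of $\partial\phi$ over a large ball. For $\gamma$-almost every $(x,y)$,
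\[
\lim_{r\to0}\frac{\log\sup\{|y'-y| : (x',y')\in\Gamma,\ |x'-x|\leq r\}}{\log r} \ = \ \kappa.
\]
Without regularity, the lower limit is still at least $\kappa$.
\end{thm}

The proof is in Section \ref{holderproof}. We record the following properties of $\Phi$, which are proved with Proposition \ref{cases} in Section \ref{basicproof}.

\begin{prop}\label{basic}
For every pair $(\mu,\nu)$ as in Section \ref{setting}:
\begin{itemize}
\item[(1)] the minimum defining $\Phi(1,\lambda)$ is attained, and the minimisers are closed under sums and intersections;
\item[(2)] $\Phi(1,\cdot)$ is concave and piecewise linear with finitely many corners, and the set of minimisers is constant on each interval containing no corner;
\item[(3)] the first corner is $\kappa>0$, and for $\lambda<\kappa$ the only minimiser is $\R^d$.
\end{itemize}
\end{prop}

\subsection{Applications to geodesics and to balanced measures}

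The images of $\gamma$ under $(x,y)\mapsto(1-u)x+uy$ form the $W_2$-geodesic from $\mu'$ to $\nu'$. The dimension is constant along its interior.

\begin{cor}
If $(\mu,\nu)$ is regular, then for every $u\in(0,1)$ the measure at time $u$ on this geodesic is exact dimensional, of dimension $s+t-\Phi(1,1)$.
\end{cor}

\begin{proof}
By (\ref{two}), the map $(x,y)\mapsto(1-u)x+uy$ is bi-Lipschitz on $\supp\gamma$.
\end{proof}

For balanced measures the Brenier map scales all directions at the same rate.

\begin{cor}\label{balanced}
If $\mu$ and $\nu$ are balanced, then $\dim\gamma=\max\{s,t\}$. Moreover, for any potential $\phi$ and $\gamma$-almost every $(x,y)$, as $z\to0$ in $\R^d\setminus\{0\}$,
\[
|y'-y|=|z|^{s/t+o(1)}\quad\text{uniformly over } y'\in\partial\phi(x+z),
\]
and
\[
\phi(x+z)-\phi(x)-\langle y,z\rangle \ = \ |z|^{1+s/t+o(1)}.
\]
\end{cor}

\begin{proof}
Balance gives $\Phi(a,b)=\min\{as,bt\}$, so $\dim\gamma=\max\{s,t\}$ and $\kappa=s/t$. Applying Theorem \ref{holder} twice, the second time with the coordinates exchanged, gives the first display. Write $D(z)\geq0$ for the left side of the second. The upper bound follows from $D(z)\leq\langle y'-y,z\rangle$. For the lower bound, take a minimiser $z'$ of $D(z')+2D(z)|z'-z|/|z|$, with $z'=z$ if $D(z)=0$. Then $|z'-z|\leq|z|/2$, and some $y'\in\partial\phi(x+z')$ has $|y'-y|\leq2D(z)/|z|$. Now use the first display at $z'$.
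\end{proof}

Lebesgue measure on a cube is balanced. So are the natural measures on the equilateral Sierpi\'nski gasket, the Sierpi\'nski carpet and the Menger sponge, since composing their defining maps with symmetries makes the rotation group irreducible. If $\mu'=\mu$ is balanced and $\nu'$ is Lebesgue measure on a convex body of volume one, then $\phi$ is a weak solution of the Monge--Amp\`ere equation $\det D^2\phi=\mu$. The corollary says that it leaves its tangent plane with exponent exactly $1+s/d$, in every direction, at $\mu$-almost every point.

The dimension formula for balanced measures persists for other moments.

\begin{thm}\label{moments}
If $\mu$ and $\nu$ are balanced and $1<\rho<\infty$, then every $W_\rho$-optimal coupling of $\mu'$ and $\nu'$ is exact dimensional, of dimension $\max\{s,t\}$.
\end{thm}

This is proved in Section \ref{momentsproof}.

\begin{rem}
Suppose that $\mu$ and $\nu$ come from one system with common ratio $r$, as in \cite{fraser}. Near any point of its support, a self-similar coupling has points with $|x'-x|=O(r^n)$ and $|y'-y|$ comparable to $r^n$, and vice versa. By Corollary \ref{balanced}, no self-similar coupling is $W_2$-optimal if the measures are balanced and $s\neq t$, whatever the overlaps.
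\end{rem}

\subsection{An example: the effect of a right angle}\label{example}

Let $v_1,v_2$ be linearly independent unit vectors in the plane, and consider the maps $x/3$, $x/3+v_1$ and $x/3+v_2$. Give $\mu$ the weights $(0.45,0.45,0.1)$ and $\nu$ the weights $(0.45,0.1,0.45)$. With
\[
\sigma=\frac{-0.1\log0.1-0.9\log0.9}{\log3}\approx0.296,
\]
we have $s=t=\sigma+0.9\log2/\log3\approx0.864$. Projecting along $v_1$ or $v_2$ merges two digits, so $f(v_1^\perp)=g(v_2^\perp)=\sigma$. Two distinct projections determine a point, so each of $f$ and $g$ is at least $s-\sigma$ on every other line.

If $v_1$ and $v_2$ are not perpendicular, then $f(V^\perp)+g(V)\geq s$ for all $V$, and hence
\[
\dim\gamma=s\approx0.864,\qquad\kappa=1.
\]
If they are perpendicular, the line $V=\R v_1$ makes both projections small at once, and
\[
\dim\gamma=2(s-\sigma)\approx1.136,\qquad\kappa=\frac{\sigma}{s-\sigma}\approx0.521.
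\]
All of these pairs are linear images of one another. Yet at a single angle the dimension of the optimal coupling jumps up and the H\"older exponent falls by almost half.

\section{Proofs}

The argument has two halves. For the upper bound on dimension, we magnify the two coordinates independently. At most pairs of scales a coupling looks like a product, and a product measure on a monotone set lies on a translate of some $V\times V^\perp$. For the lower bound, we apply the resulting estimate again inside thin slabs parallel to a critical subspace. Together with (\ref{three}), this identifies $V$.

After a common dilation, the attractors $K$ and $K'$ of $\mu$ and $\nu$ have diameter at most $1$. A \emph{grid cube} of side $r$ is a set $r(z+[0,1)^d)$ with $z\in\mathbb{Z}^d$. The linear subspaces form a compact metric space under $\|P_U-P_{U'}\|$. We say that there are \emph{large sets} $A$ with some property if there are Borel sets $A\subseteq K$ with that property and with $\mu(A)$ arbitrarily close to $1$, and likewise for $B\subseteq K'$. Thresholds for $n$ may depend on these sets. The properties in question pass to subsets, so finitely many can be imposed together.

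\subsection{Typical points of one self-similar measure}

Let $(\Omega,\PP)$ be the Bernoulli space of infinite words and $X:\Omega\to K$ the coding map, so that $X$ has law $\mu$. For a finite word $w$, define $S_w$, $r_w$, $O_w$ and $p_w$ by composition or multiplication. For real $k\geq0$, let $\omega|k$ be the shortest prefix $w$ of $\omega$ with $r_w\leq e^{-k}$, and let $\omega^k$ be the rest of $\omega$. Then $\omega^k$ has law $\PP$ and is independent of $\omega|k$. With $c=-\log\min_ir_i$, we have $r_{\omega|k}>e^{-k-c}$, and so $\omega^k|\ell$ is determined by $\omega|(k+\ell+c)$.

Let $H_k(U)$ be the Shannon entropy of $P_U\mu$ with respect to the grid cubes of side $e^{-k}$. Such entropies change by a bounded amount if we apply an isometry, change the scale by a bounded factor, or move points by $O(e^{-k})$. The first lemma is essentially contained in \cite{AS, FJ, HS}. We include a proof of the uniform version that we need.

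\begin{lma}\label{profile}
The function $f$ is $G$-invariant, lower semicontinuous, increasing, and positive on non-zero subspaces. It is submodular, that is,
\[
f(U+U')+f(U\cap U')\leq f(U)+f(U').
\]
Moreover, $\inf_{O\in G}H_\ell(OU)/\ell\to f(U)$ as $\ell\to\infty$.
\end{lma}

\begin{proof}
Exact dimensionality and dominated convergence give $\ell^{-1}\int_GH_\ell(OU)\,dO\to f(U)$. Invariance is clear. Monotonicity and submodularity follow from the same properties of entropy, because $P_{U\cap U'}x$ is a linear function of each of $P_Ux$ and $P_{U'}x$, while $P_{U+U'}x$ is a linear function of the pair.

Below, $C$ depends only on $d$ and the system. Conditioning on $\omega|k$ can only decrease the entropy at scale $e^{-k-\ell}$ given scale $e^{-k}$, so
\begin{equation}\label{increment}
H_{k+\ell}(U)-H_k(U) \ \geq \ \EE\,H_\ell\big(O_{\omega|k}^{-1}U\big)-C.
\end{equation}
Average the law of $O_{\omega|k}$ over $k\in[0,N]$. Conditioning on the first letter shows that any weak limit $\eta$ of these averages satisfies $\eta=\sum_ip_iO_i\eta$. For continuous $u$, the set on which $O\mapsto\int u(OO')\,d\eta(O')$ is maximal is therefore stable under right multiplication by each $O_i$, and so equals $G$. Thus $\eta$ is Haar measure.

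By a partition of unity, $H_\ell$ is within $C$ of a continuous function $\widetilde H_\ell$. Apply (\ref{increment}) to $OU$ and integrate over $k\in[0,N]$. Equicontinuity in $O$ gives
\[
\liminf_{N\to\infty}\ \inf_{O\in G}\frac{H_N(OU)}{N} \ \geq \ \frac1\ell\Big(\int_G\widetilde H_\ell(OU)\,dO-C\Big).
\]
The corresponding upper limit is at most $f(U)$, and the right side tends to $f(U)$ as $\ell\to\infty$. This proves the last claim, and shows that $f$ is a supremum of continuous functions.

For positivity, call a word $w$ close to a hyperplane if $S_wK$ is within $r_w$ of it. This property passes to prefixes. As $K$ spans $\R^d$ affinely, there is an $m$ such that no hyperplane is close to all words of length $m$. By self-similarity, the words of length $jm$ close to a given hyperplane have total weight at most $(1-\min_ip_i^m)^j$. Hence the $\mu$-measure of the $r$-neighbourhood of any hyperplane is bounded by a constant times a fixed positive power of $r$, and $f(U)>0$ for $U\neq\{0\}$.
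\end{proof}

A \emph{minorant} of $f$ is a continuous $G$-invariant function $f_0<f$. The minorants $U\mapsto\inf_{U'}(f(U')+j\|P_U-P_{U'}\|)-1/j$ increase to $f$ as $j\to\infty$. Recall that minima over a compact set converge along any increasing sequence of continuous functions.

The next lemma is a quantitative form of the local entropy averages of \cite{HS}. Bounding slices through typical points by entropies of projections is in the spirit of Wu \cite{wu} and Austin \cite{austin}.

\begin{lma}\label{slab}
Let $f_0$ be a minorant of $f$. For all large $L$ there is an event $\mathcal G_L\subseteq\Omega$, determined by $\omega|(L-c)$, whose complement has probability exponentially small in $L$, with the following property. If $k\geq0$, $U$ is a subspace and $P_UF$ has diameter at most $\sqrt L\,e^{-k-L}$, then for each value $w$ of $\omega|k$,
\begin{equation}\label{slabbound}
\PP\big(\omega^k\in\mathcal G_L \text{ and } S_{\omega|(k+L)}K \text{ meets } F \ \big| \ \omega|k=w\big) \ \leq \ e^{-Lf_0(U)}.
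\end{equation}
The event in (\ref{slabbound}) is determined by $\omega|(k+L)$.
\end{lma}

\begin{proof}
After applying $S_w^{-1}$ and using the invariance of $f_0$, it suffices to arrange that $\PP(\mathcal G_L\cap E)\leq e^{-Lf_0(U)}$ for every event of the form
\[
E=\{\omega:|P_UX(\omega)-z|\leq Le^{-L}\}.
\]
By compactness we need only do this for $U$ near a fixed $\bar U$, and then intersect finitely many of the resulting events.

Choose $\theta>0$ with $f_0(\bar U)+3\theta<f(\bar U)$. Let $\ell$ be large and $m=\ell+c$. For each value $v$ of $\omega|\ell$ pick $x_v\in S_vK$. Let $q_U(v)$ be the total weight of the values $v'$ for which $P_Ux_{v'}$ and $P_Ux_v$ lie in the same grid cube of side $e^{-\ell}$. Then $-\sum_vp_v\log q_U(v)=H_\ell(U)+O(1)$. Put
\[
v_j=\omega^{jm}|\ell,\qquad U_j=O_{\omega|jm}^{-1}\bar U,\qquad Z_j=-\log q_{U_j}(v_j).
\]
The $Z_j$ are uniformly bounded, and $Z_j$ is determined by $\omega|(j+1)m$. By Lemma \ref{profile} we can fix $\ell$ so large that the conditional expectation of $Z_j$ given $\omega|jm$ is always at least $(f_0(\bar U)+3\theta)m+d\log6$. Set $N=\lfloor(L-\log L)/m\rfloor$ and
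\[
\mathcal G_L=\Big\{\omega:\sum_{j<N}Z_j\geq N\big((f_0(\bar U)+2\theta)m+d\log6\big)\Big\}.
\]
Azuma's inequality gives the bound on the complement.

Suppose that $\|P_U-P_{\bar U}\|<e^{-\ell}$ and $f_0(U)<f_0(\bar U)+\theta$. If two elements of $E$ share the prefix $w=\omega|jm$, where $j<N$, then the points $x,x'\in K$ coded by their tails satisfy
\[
|P_UO_w(x-x')|\leq2Le^{-L+jm+c}\leq2e^{-\ell},
\]
and so $|P_{U_j}(x-x')|\leq3e^{-\ell}$. Thus, as $v$ ranges over the values of $v_j$ which follow $w$ in elements of $E$, the points $P_{U_j}x_v$ form a set of diameter at most $5e^{-\ell}$. This set meets at most $6^d$ grid cubes, so $\sum_vp_v/q_{U_j}(v)\leq6^d$ over these $v$. Successive conditioning yields $\EE\big(1_E\exp\sum_{j<N}Z_j\big)\leq6^{dN}$. Hence, for large $L$,
\[
\PP(\mathcal G_L\cap E)\leq e^{-Nm(f_0(\bar U)+2\theta)}\leq e^{-Lf_0(U)}. \qedhere
\]
\end{proof}

Two elementary observations will be used repeatedly.

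\medskip
\noindent\textbf{(T)} \emph{If $\sum_n\PP(\Omega\setminus\Omega_n)<\infty$, then there are large sets $A$ such that $\mu|_A\leq2X(\PP|_{\Omega_n})$ for all large $n$.} Indeed, the density of $X(\PP|_{\Omega_n})$ with respect to $\mu$ is at most $1$, so it is below $1/2$ on a set of measure at most $2\PP(\Omega\setminus\Omega_n)$.

\medskip
\noindent\textbf{(H)} \emph{Let $\eta_0\leq\eta$ be finite measures, where $\eta$ has upper local dimension at most $\sigma$ almost everywhere, and let $a,\varepsilon>0$. For $\eta_0$-almost every $x$ and all large $n$, the grid cube of side $e^{-an}$ containing $x$ has $\eta_0$-mass at least $e^{-n(a\sigma+\varepsilon)}$.} Indeed, there are sets of almost full $\eta$-measure which meet at most $e^{n(a\sigma+\varepsilon/2)}$ such cubes for all large $n$, and we apply the Borel--Cantelli lemma on each of them.

\begin{lma}\label{flat}
Fix $\varepsilon>0$ and non-empty compact sets of subspaces $\mathcal U_0,\dots,\mathcal U_{N-1}$. There are large sets $A$ such that the following holds for all large $n$. If a Borel set $F$ and subspaces $U_j\in\mathcal U_j$ satisfy
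\[
|P_{U_j}(x-x')|\leq\sqrt n\,e^{-(j+1)n}\quad\text{whenever } x,x'\in F,\ |x-x'|\leq e^{-jn},
\]
for each $j<N$, then
\[
\mu(A\cap F) \ \leq \ \exp\Big(-n\Big(\sum_{j<N}\min_{\mathcal U_j}f-\varepsilon\Big)\Big).
\]
\end{lma}

\begin{proof}
Choose a minorant with $\sum_j\min_{\mathcal U_j}f_0\geq\sum_j\min_{\mathcal U_j}f-\varepsilon/2$, and let $\Omega_n$ be the event that $\omega^{jn}\in\mathcal G_n$ for all $j<N$. If $X(\omega)\in F$, then $S_{\omega|(j+1)n}K$ meets $F\cap S_{\omega|jn}K$ for each $j$. Apply (\ref{slabbound}) successively to these sets, with $k=jn$ and $L=n$. This gives $\PP(\Omega_n\cap X^{-1}F)\leq\exp(-n\sum_jf_0(U_j))$, and (T) finishes the proof.
\end{proof}

\subsection{A slicing estimate for monotone sets}

Fix a non-empty compact set $\mathcal M$ of invertible matrices. It will consist of the identity alone, except in Section \ref{momentsproof}. Put
\[
\Phi_{\mathcal M}(a,b)=\min_{V,\ M\in\mathcal M}\big(af(V^\perp)+bg(MV)\big),
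\]
which is positive by Lemma \ref{profile}. A set $\Gamma\subseteq\R^d\times\R^d$ is \emph{$\tau$-monotone at scale $(k,l)$} if, for each subset whose coordinate projections have diameters at most $e^{-k}$ and $e^{-l}$, there is an $M\in\mathcal M$ such that
\[
\langle M(x-x'),y-y'\rangle\geq-\tau e^{-k-l}
\]
for all pairs of points in that subset. The following estimate is the heart of the paper.

\begin{prop}\label{slicing}
Given $a,b,\varepsilon>0$, there are $\delta,\tau>0$ and large sets $A,B$ such that, for all large $n$,
\[
(\mu\times\nu)\big(\Gamma\cap(A\times B)\big) \ \leq \ e^{-n(\Phi_{\mathcal M}(a,b)-\varepsilon)}
\]
for every Borel set $\Gamma$ which is $\tau$-monotone at all scales in
\begin{equation}\label{scales}
[\delta an,(1-\delta)an]\times[\delta bn,(1-\delta)bn].
\end{equation}
\end{prop}

\begin{proof}
Write $\Phi=\Phi_{\mathcal M}(a,b)$. We use primes for the symbolic objects attached to $\nu$, and $Y$ for its coding map. Fix a small $\delta>0$ and minorants with
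\[
af_0(V^\perp)+bg_0(MV)\geq\Phi-\delta>0\quad\text{for all } V \text{ and } M\in\mathcal M.
\]
Fix $L\geq1/\delta$ so large that $aL,bL\geq4$, Lemma \ref{slab} applies at lengths $aL$ and $bL$, and $\mathcal G_{aL}$ and $\mathcal G'_{bL}$ have probability at least $1-\delta/2$. The number $\tau$ will be chosen in Step 2, and $m$ is then an integer with $e^{-mL\min\{a,b\}}\leq\tau$.

Let $N=\lfloor n/L\rfloor$. Let $\Omega_n$ be the event that $\omega^{iaL}\notin\mathcal G_{aL}$ for at most $\delta N$ of the integers $0\leq i\leq N$, and define $\Omega_n'$ similarly using $bL$. The individual events are independent, so $\Omega_n$ and $\Omega_n'$ have exponentially small complements. Take $A$ and $B$ from (T), and put
\[
E=\{(\omega,\omega')\in\Omega_n\times\Omega_n':(X,Y)\in\Gamma\},\qquad D_*=-\log(\PP\times\PP')(E).
\]
It is enough to show that $D_*\geq n(\Phi-\varepsilon/2)$, so we may assume $D_*\leq n\Phi$. Let $\QQ$ be $\PP\times\PP'$ conditioned on $E$. Let $\mathcal P_{i,j}$ be the finite partition given by $(\omega|iaL,\ \omega'|jbL)$, and let $D(i,j)$ be the relative entropy of $\QQ$ with respect to $\PP\times\PP'$ on $\mathcal P_{i,j}$. It increases in each variable, and $0\leq D(i,j)\leq D_*$.

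\medskip
\noindent\emph{Step 1: the coordinates are nearly independent along some diagonal.} We use a two-parameter version of the telescoping argument familiar from correlation rounding \cite{RT}. Since $\PP\times\PP'$ is a product, $D(i,j)$ differs from minus the $\QQ$-entropy of $\mathcal P_{i,j}$ by a function of $i$ plus a function of $j$. Consequently
\[
I_m(i,j)=D(i+m,j+m)-D(i+m,j)-D(i,j+m)+D(i,j)
\]
is the conditional mutual information under $\QQ$ of $\omega|(i+m)aL$ and $\omega'|(j+m)bL$, given $\mathcal P_{i,j}$. In particular the numbers $I_1(i,j)$ are non-negative, and by telescoping their sum is at most $D_*$. Each $I_m$ is the sum of an $m\times m$ block of them, so $\sum_{i,j\geq0}I_m(i,j)\leq m^2n\Phi$. There is therefore an integer $0\leq h\leq\delta N$ with
\[
\sum_iI_m(i,i+h) \ \leq \ \frac{m^2n\Phi}{\delta N} \ = \ O(1),
\]
the bound being independent of $n$ and $\Gamma$.

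From now on $2\delta N\leq i\leq(1-2\delta)N$ and $j=i+h$, so that $(k,l)=(iaL,jbL)$ lies in (\ref{scales}). Call an atom of $\mathcal P_{i,j}$ \emph{good} if the mutual information of the two longer prefixes, under $\QQ$ conditioned on that atom, is at most $\tau^2$. By Markov's inequality, the $\QQ$-mass of the other atoms, summed over $i$, is $O(1)$.

\medskip
\noindent\emph{Step 2: good atoms concentrate on complementary slabs.} In this step implied constants depend only on $d$ and $\mathcal M$. Condition $\QQ$ on a good atom, and let $(x,y)$ be $(e^kX,e^lY)$ translated to have mean zero. Then $|x|,|y|\leq1$. Let $\Sigma_1,\Sigma_2$ be their covariance matrices and let $(x',y')$ be an independent copy of $(x,y)$. By hypothesis there is an $M\in\mathcal M$ such that, almost surely,
\[
Z=\langle M(x-x'),y-y'\rangle\geq-\tau.
\]
The longer prefixes determine $x$ and $y$ to within $\tau$. By Pinsker's inequality their joint law is within $\tau$, in total variation, of the product of their laws. So the first two moments of $Z$ are within $O(\tau)$ of the values they would take if $x$ and $y$ were independent:
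\[
\EE Z=O(\tau),\qquad\EE Z^2=4\tr(M\Sigma_1M^T\Sigma_2)+O(\tau).
\]
But $Z$ is bounded and $\EE|Z|\leq\EE Z+2\tau$. Hence $\tr(M\Sigma_1M^T\Sigma_2)=O(\tau)$.

Let $V$ be spanned by the eigenvectors of $\Sigma_1$ with eigenvalue at least $\sqrt\tau$. As quadratic forms, $\Sigma_1\geq\sqrt\tau P_V$ and $MP_VM^T\geq\|M^{-1}\|^{-2}P_{MV}$. It follows that
\[
\EE|P_{V^\perp}x|^2+\EE|P_{MV}y|^2=O(\sqrt\tau).
\]
By Chebyshev's inequality we can fix $\tau$ so small that, with probability at least $1-\delta$, both $|P_{V^\perp}x|\leq e^{-aL}$ and $|P_{MV}y|\leq e^{-bL}$. These conditions say that $X\in F$ and $Y\in F'$, for slabs depending only on the atom, where $P_{V^\perp}F$ and $P_{MV}F'$ have diameters at most $2e^{-k-aL}$ and $2e^{-l-bL}$.

\medskip
\noindent\emph{Step 3: concentration costs relative entropy.} Let $E_i$ be the event that $(\omega,\omega')$ lies in a good atom of $\mathcal P_{i,j}$, that $\omega^k\in\mathcal G_{aL}$ and $\omega'^{\,l}\in\mathcal G'_{bL}$, and that $S_{\omega|(k+aL)}K$ and $S'_{\omega'|(l+bL)}K'$ meet the respective slabs of that atom. It is a union of atoms of $\mathcal P_{i+1,j+1}$. By Lemma \ref{slab}, its $(\PP\times\PP')$-probability given any atom of $\mathcal P_{i,j}$ is at most $e^{-L(\Phi-\delta)}$.

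If an event has probability $q$ under one law and $p$ under another, then the relative entropy of the first law with respect to the second is at least $q\log(1/p)-\log2$. The chain rule now gives
\[
D(i+1,j+1)-D(i,j) \ \geq \ \QQ(E_i)\,L(\Phi-\delta)-\log2.
\]
Steps 1 and 2 and the definitions of $\Omega_n,\Omega_n'$ show that $\sum_i\QQ(E_i)\geq(1-7\delta)N-O(1)$. Summing over $i$,
\[
D_* \ \geq \ n\big((1-7\delta)(\Phi-\delta)-\delta\log2\big)-O(1).
\]
This exceeds $n(\Phi-\varepsilon/2)$ for large $n$, provided $\delta$ was small enough.
\end{proof}

\begin{cor}\label{upper}
Let $\gamma$ be any finite measure whose marginals are absolutely continuous with respect to $\mu$ and $\nu$. Suppose that for each $\tau>0$ its support is $\tau$-monotone at all scales $(k,l)$ with $k$ and $l$ large enough. Then, for $a,b>0$ and $\gamma$-almost every $(x,y)$,
\[
\limsup_{r\to0}\frac{\log\gamma\big(B(x,r^a)\times B(y,r^b)\big)}{\log r} \ \leq \ as+bt-\Phi_{\mathcal M}(a,b).
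\]
\end{cor}

\begin{proof}
Write $\Delta$ for the right side. Fix $\varepsilon>0$ and take $\delta,\tau,A,B$ from Proposition \ref{slicing}. Let $\Gamma_n$ be the union of the products $Q\times R$ of grid cubes, of sides $e^{-an}$ and $e^{-bn}$, which meet $\supp\gamma$. At a scale $(k,l)$ in (\ref{scales}), replacing points of $\Gamma_n$ by points of $\supp\gamma$ in the same products changes the relevant inner products by $O(e^{-an-l}+e^{-k-bn})=o(e^{-k-l})$. For large $n$ the support is $(\tau/10)$-monotone at scale $(k-1,l-1)$, and so the proposition applies to $\Gamma_n$.

Call $Q\times R$ heavy if $\mu(A\cap Q)\geq e^{-n(as+\varepsilon)}$ and $\nu(B\cap R)\geq e^{-n(bt+\varepsilon)}$. At most $e^{n(\Delta+3\varepsilon)}$ heavy products meet $\supp\gamma$. Those with $\gamma$-mass below $e^{-n(\Delta+4\varepsilon)}$ therefore have total $\gamma$-mass at most $e^{-\varepsilon n}$. By (H) and Borel--Cantelli, for $\gamma$-almost every point of $A\times B$ and all large $n$, the product containing that point has mass at least $e^{-n(\Delta+4\varepsilon)}$. Now let $\mu(A),\nu(B)\to1$ and $\varepsilon\to0$.
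\end{proof}

\subsection{Proofs of Propositions \ref{basic} and \ref{cases}}\label{basicproof}

The first proof is the usual principal partition argument for submodular functions; see \cite{fujishige}. Put $F_\lambda(V)=f(V^\perp)+\lambda g(V)$. By Lemma \ref{profile} it attains its minimum, and for $\lambda\geq\lambda'$,
\[
F_\lambda(V\cap V')+F_{\lambda'}(V+V') \ \leq \ F_\lambda(V)+F_{\lambda'}(V')-(\lambda-\lambda')\big(g(V)-g(V\cap V')\big).
\]
So if $V$ minimises $F_\lambda$ and $V'$ minimises $F_{\lambda'}$, then $V\cap V'$ minimises $F_\lambda$ and $V+V'$ minimises $F_{\lambda'}$. This proves (1), and shows that $V_\lambda^-\subseteq V_{\lambda'}^-$. Hence there are at most $d+1$ subspaces $V_\lambda^-$, and $\Phi(1,\cdot)$ is a minimum of finitely many affine functions. If $V$ is a minimiser at a point which is not a corner, then $\lambda\mapsto F_\lambda(V)$ touches $\Phi(1,\cdot)$ from above there, so it agrees with $\Phi(1,\cdot)$ on the whole linear piece. This proves (2).

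Since $f$ is bounded away from zero on non-zero subspaces, $\Phi(1,\lambda)=\lambda t$ for small $\lambda$. This identity holds precisely when $\lambda(t-g(V))\leq f(V^\perp)$ for every $V$. The first corner is therefore $\kappa$, and a minimiser on the next piece attains the minimum defining $\kappa$. A minimiser for $\lambda<\kappa$ has $f(V^\perp)=0$, so it is $\R^d$. This proves Proposition \ref{basic}.

We turn to Proposition \ref{cases}. In case (1), $F_\lambda$ is invariant under the common rotation group, so the subspaces $V_\lambda^\pm$ are invariant. The theorem of Falconer and Jin then gives (\ref{regular}), and shows that $\Phi(1,1)$ is the minimum in (\ref{headline}). In case (2), the same theorem covers every subspace if the group is finite. If $G\supseteq SO(d)$, then $f(U)=\min\{\dim U,s\}$ by the Marstrand--Mattila projection theorem, and this number bounds the upper local dimension of $P_U\mu$ almost everywhere for every $U$. In case (3), say with $\mu$ Lebesgue, $f(U)=\dim U$. The condition on $\mu$ is then trivial, and the critical subspaces are invariant under the rotation group of $\nu$. In case (4), $\Phi(1,\lambda)=\min\{s,\lambda t\}$, and the critical subspaces are $\{0\}$ and $\R^d$.

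Finally, $U\mapsto f(U)-(s/d)\dim U$ is lower semicontinuous, submodular and $G$-invariant, so it has a largest minimiser, which is invariant. If $G$ is irreducible this minimiser is $\{0\}$ or $\R^d$, and the minimum is $0$. \hfill\qed

\subsection{Directional H\"older estimates}

\begin{prop}\label{directional}
Let $\Gamma\supseteq\supp\gamma$ be compact and cyclically monotone, and suppose that $\lambda>0$ is not a corner of $\Phi(1,\cdot)$.
\begin{itemize}
\item[(1)] If $V=V_\lambda^-$ satisfies (\ref{regular}) and $0<\beta<\lambda/(1+\lambda)$, then for $\gamma$-almost every $(x,y)$ there is a $C$ such that
\[
|P_V(y'-y)|\leq C\langle x'-x,y'-y\rangle^\beta\quad\text{for all }(x',y')\in\Gamma.
\]
\item[(2)] If $V=V_\lambda^+$ satisfies (\ref{regular}) and $0<\alpha<1/(1+\lambda)$, then for $\gamma$-almost every $(x,y)$ there is a $C$ such that
\[
|P_{V^\perp}(x'-x)|\leq C\langle x'-x,y'-y\rangle^\alpha\quad\text{for all }(x',y')\in\Gamma.
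\]
\end{itemize}
\end{prop}

\begin{proof}
Exchanging the coordinates replaces $\lambda$ by $1/\lambda$ and the minimisers by their orthogonal complements. So it suffices to prove (1), and we may assume $V\neq\{0\}$. Write $\bar f=f(V^\perp)$ and $\bar g=g(V)$. Let $\mathcal U$ be the compact set of subspaces $V^\perp+\R\xi$, where $\xi$ is a unit vector in $V$. Each $U\in\mathcal U$ has $f(U)>\bar f$, since otherwise $U^\perp$ would be a minimiser smaller than $V$. Thus $\theta=\min_{\mathcal U}f-\bar f>0$.

Fix an integer $m\geq d/\theta$. By Proposition \ref{basic}(2) we can choose large integers $a,b$ with
\[
\Phi(a,b)=a\bar f+b\bar g\qquad\text{and}\qquad\frac{b-m}{a+b}\geq\beta.
\]
Let $\varepsilon=1/10$. Take large sets $A,B$ as in Proposition \ref{slicing}, with $A$ also as in Lemma \ref{flat} for $N=a+b$ and
\[
\mathcal U_j=\{\R^d\}\ \ (j<a),\qquad\mathcal U_j=\mathcal U\ \ (a\leq j<a+m),\qquad\mathcal U_j=\{V^\perp\}\ \ (j\geq a+m).
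\]

\medskip
\noindent\emph{Step 1: counting cells.} Let $T$ be the preimage under $P_{V^\perp}$ of a grid cube of side $e^{-(a+b)n}$. Let $Q$ be a grid cube of side $e^{-an}$, and let $R$ be the preimage under $P_V$ of a grid cube of side $e^{-bn}$. A non-empty set $\Gamma\cap((T\cap Q)\times R)$ is a \emph{cell}. It is \emph{heavy} if
\[
\mu(A\cap T)\geq e^{-n((a+b)\bar f+\varepsilon)},\quad\mu(A\cap Q)\geq e^{-n(as+\varepsilon)},\quad\nu(B\cap R)\geq e^{-n(b\bar g+\varepsilon)}.
\]
By (\ref{regular}) and (H), $\gamma$-almost every point of $A\times B$ lies in a heavy cell for all large $n$.

Fix $T$, and let $\Gamma_T$ be the union of the sets $Q\times R$ over cells with this $T$. We claim that Proposition \ref{slicing} applies to $\Gamma_T$. Consider two of its points whose differences satisfy $|\Delta x|\leq e^{-k}$ and $|\Delta y|\leq e^{-l}$, with $(k,l)$ in (\ref{scales}). Choose points in the two corresponding cells, with differences $\Delta x'$ and $\Delta y'$. Since $|P_{V^\perp}\Delta x'|=O(e^{-(a+b)n})$ and $\Gamma$ is bounded, (\ref{two}) gives
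\[
\langle P_V\Delta x',P_V\Delta y'\rangle\geq-O(e^{-(a+b)n}).
\]
Also $|\Delta x-\Delta x'|$ and $|P_{V^\perp}\Delta x|$ are $O(e^{-an})$, while $|P_V(\Delta y-\Delta y')|=O(e^{-bn})$. Therefore
\[
\langle\Delta x,\Delta y\rangle=\langle P_V\Delta x,P_V\Delta y\rangle+\langle P_{V^\perp}\Delta x,\Delta y\rangle\geq-O(e^{-an-l}+e^{-k-bn}).
\]
This proves the claim for large $n$, uniformly in $T$.

It follows that the number of heavy cells with a given $T$ is at most
\[
\exp\big(n(as+b\bar g-\Phi(a,b)+3\varepsilon)\big)=\exp\big(n(as-a\bar f+3\varepsilon)\big).
\]
At most $e^{n((a+b)\bar f+\varepsilon)}$ sets $T$ occur, so there are at most $e^{n(as+b\bar f+4\varepsilon)}$ heavy cells in all.

\medskip
\noindent\emph{Step 2: typical points lie deep inside their cells.} Given a cell, let $\mathcal C\subseteq V$ be the closed convex hull of the points $P_Vx$ with $(x,y)$ in the cell. Put $r=e^{-(a+m)n}$. Call such an $x$ \emph{exposed} if $\mathcal C$ does not contain the closed ball in $V$ of radius $r$ about $P_Vx$. In that case, separating a point of the ball from $\mathcal C$ gives a unit vector $\xi\in V$ with $\langle u-P_Vx,\xi\rangle\leq r$ for all $u\in\mathcal C$.

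Take an $e^{-n}$-net of the unit sphere of $V$, of size $O(e^{(d-1)n})$. Every exposed point belongs, for some $\xi$ in the net, to the Borel set
\[
F_\xi=\big\{x\in T\cap Q: P_Vx\in\mathcal C,\ \langle u-P_Vx,\xi\rangle\leq r+e^{-n}|u-P_Vx|\text{ for all }u\in\mathcal C\big\}.
\]
Any $x,x'\in F_\xi$ satisfy
\[
|x-x'|\leq\sqrt d\,e^{-an},\quad|P_{V^\perp}(x-x')|\leq\sqrt d\,e^{-(a+b)n},\quad|\langle x-x',\xi\rangle|\leq r+e^{-n}|x-x'|.
\]
So Lemma \ref{flat} applies, with $U_j=V^\perp+\R\xi$ for $a\leq j<a+m$, and gives
\[
\mu(A\cap F_\xi)\leq e^{-n(as+b\bar f+m\theta-\varepsilon)}.
\]
Summing over the net and over the heavy cells, the points of $A$ which are exposed for some heavy cell lie in a set of $\mu$-measure $O(e^{n(d-1-m\theta+5\varepsilon)})=O(e^{-n/2})$. By Borel--Cantelli, for $\gamma$-almost every $(x,y)\in A\times B$ and all large $n$, the point $x$ is not exposed for the cell containing $(x,y)$.

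\medskip
\noindent\emph{Step 3: the three-point inequality.} Fix such $(x,y)$ and $n$. Let $(x',y')\in\Gamma$ and put $h=\langle x'-x,y'-y\rangle\geq0$. For $(x'',y'')$ in the cell of $(x,y)$, both $|P_{V^\perp}(x''-x)|$ and $\langle x''-x,y''-y\rangle$ are $O(e^{-(a+b)n})$. Hence (\ref{three}) gives
\[
\langle P_Vx''-P_Vx,\,y'-y\rangle\leq h+O(e^{-(a+b)n}).
\]
This remains true with $P_Vx''$ replaced by any point of $\mathcal C$, and in particular by any point of the ball of radius $r$ about $P_Vx$ in $V$. We conclude that
\[
|P_V(y'-y)|\leq e^{(a+m)n}\big(h+O(e^{-(a+b)n})\big)
\]
for all $n$ beyond a threshold depending only on $(x,y)$. For small $h>0$, choose $n$ with $e^{-(a+b)n}$ comparable to $h$, to obtain the bound $O(h^{(b-m)/(a+b)})=O(h^\beta)$. For $h=0$, let $n\to\infty$. For the remaining $h$, use the boundedness of $\Gamma$. Letting $\mu(A),\nu(B)\to1$ completes the proof.
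\end{proof}

\subsection{Proof of Theorem \ref{dimension}}\label{dimensionproof}

Write $\Delta(a,b)=as+bt-\Phi(a,b)$. The bound on the upper limit follows from (\ref{two}) and Corollary \ref{upper}, and does not use regularity. Now assume that the pair is regular. We will show that for integers $a,b\geq2$ the lower limit is almost everywhere at least $\Delta(a,b)-3d-1$. Both the lower limit and $\Delta$ are homogeneous of degree one in $(a,b)$, so passing to large multiples removes the constant. Monotonicity of the lower limit and continuity of $\Delta$ then give all real $a,b>0$.

Choose an integer $N>a$ with $(b-1)/(N+2)\leq\kappa$, so that $\Phi(N+2,b-1)=(b-1)t$. For $a\leq j<N$, choose $a_j\in(j+1,j+2)$ such that $\lambda_j=(b-1)/a_j$ is not a corner, and let $U_j=(V_{\lambda_j}^+)^\perp$. Then $f(U_j)$ is the slope at $a_j$ of the concave function $\Phi(\cdot,b-1)$. Hence $f(U_j)\geq\Phi(j+3,b-1)-\Phi(j+2,b-1)$. With $U_j=\R^d$ for $j<a$, we obtain
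\begin{equation}\label{telescoping}
\sum_{j<N}f(U_j) \ \geq \ as+(b-1)t-\Phi(a+2,b-1) \ \geq \ \Delta(a,b)-3d.
\end{equation}

Take $A$ from Lemma \ref{flat}, with $\mathcal U_j=\{U_j\}$ and $\varepsilon=1$. Note that $(j+1)/(j+b)<1/(1+\lambda_j)$. By Proposition \ref{directional}(2), there is a compact set $\Gamma_0\subseteq\supp\gamma\cap(A\times\R^d)$ on which $d\mu'/d\mu$ is bounded and on which, with a single constant $C$,
\begin{equation}\label{uniform}
|P_{U_j}(x'-x)|\leq C\langle x'-x,y'-y\rangle^{(j+1)/(j+b)}\qquad(a\leq j<N).
\end{equation}
We can choose $A$ and $\Gamma_0$ so that $\gamma(\Gamma_0)$ is arbitrarily close to $1$.

For $z=(x_0,y_0)$, let $R_n(z)$ be the product of the closed balls $B(x_0,e^{-an})$ and $B(y_0,e^{-bn})$, and let $F$ be the projection of $\Gamma_0\cap R_n(z)$ to the first coordinate. The hypothesis of Lemma \ref{flat} is immediate for $j<a$. For $j\geq a$, two points of $\Gamma_0\cap R_n(z)$ with $|x'-x|\leq e^{-jn}$ have $\langle x'-x,y'-y\rangle\leq2e^{-(j+b)n}$, so (\ref{uniform}) gives $|P_{U_j}(x'-x)|\leq2Ce^{-(j+1)n}$. The lemma and (\ref{telescoping}) now show that, for large $n$,
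\[
\gamma(\Gamma_0\cap R_n(z))\leq\mu'(F)=O(\mu(A\cap F))=O\big(e^{-n(\Delta(a,b)-3d-1)}\big).
\]

It remains to remove $\Gamma_0$. Partition $\R^{2d}$ into products $P$ of grid cubes of sides $e^{-an}/\sqrt d$ and $e^{-bn}/\sqrt d$. The sets $P^*=\bigcup_{z\in P}R_n(z)$ have bounded overlap. If some $z\in P$ satisfies
\[
\gamma(\Gamma_0\cap R_n(z))<n^{-2}\gamma(R_n(z)),
\]
then $\gamma(\Gamma_0\cap P)<n^{-2}\gamma(P^*)$. So such points $z\in\Gamma_0$ have total mass $O(n^{-2})$. By Borel--Cantelli, for almost every $z\in\Gamma_0$ this happens for only finitely many $n$, and the required bound follows. \hfill\qed

\subsection{Proof of Theorem \ref{holder}}\label{holderproof}

For $\lambda<\kappa$ we have $V_\lambda^-=\R^d$, which always satisfies (\ref{regular}). So for each $0<\beta<\kappa/(1+\kappa)$, Proposition \ref{directional}(1) gives
\[
|y'-y|\leq C\big(|x'-x|\,|y'-y|\big)^\beta
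\]
for almost every $(x,y)$ and all $(x',y')\in\Gamma$. Thus $|y'-y|=O(|x'-x|^{\beta/(1-\beta)})$, and the lower limit is at least $\kappa$.

Now suppose that the pair is regular and let $\lambda>\kappa$. Then $\Phi(1,\lambda)<\lambda t$, so $\Delta(1,\lambda)>s$. For almost every $(x,y)$, Theorem \ref{dimension} and the exact dimensionality of $\mu'$ give
\[
\gamma\big(B(x,r)\times B(y,r^\lambda)\big)=r^{\Delta(1,\lambda)+o(1)},\qquad\gamma\big(B(x,r)\times\R^d\big)=r^{s+o(1)}.
\]
For every small $r$ the first mass is less than the second, so some $(x',y')\in\supp\gamma$ has $|x'-x|\leq r$ and $|y'-y|\geq r^\lambda$. The upper limit is therefore at most $\lambda$, and we let $\lambda\downarrow\kappa$. \hfill\qed

\subsection{Proof of Theorem \ref{moments}}\label{momentsproof}

Let $\gamma$ be $W_\rho$-optimal. Its lower local dimension is almost everywhere at least $\max\{s,t\}$, because its marginals have dimensions $s$ and $t$.

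For the upper bound we linearise the cost, as in \cite{MPW}. Put $\psi(z)=|z|^\rho$. By optimality \cite[Chapter 5]{villani}, any two points of $\supp\gamma$ satisfy
\[
\psi(x-y)+\psi(x'-y')\leq\psi(x-y')+\psi(x'-y).
\]
Fix $r_0>0$ such that $\Gamma=\supp\gamma\cap\{|x-y|\geq r_0\}$ has positive mass. For nearby points of $\Gamma$, with $\Delta x=x'-x$ and $\Delta y=y'-y$, the inequality reads
\[
\int_0^1\!\!\int_0^1\big\langle D^2\psi(x-y+u\Delta x-v\Delta y)\,\Delta x,\ \Delta y\big\rangle\,du\,dv \ \geq \ 0.
\]
The set $\mathcal M=\{D^2\psi(x-y):(x,y)\in\Gamma\}$ is compact and consists of positive definite matrices. By uniform continuity of $D^2\psi$ on compact sets away from the origin, $\gamma|_\Gamma$ satisfies the hypothesis of Corollary \ref{upper}. Since the measures are balanced and $\dim MV=\dim V$, we have $\Phi_{\mathcal M}(1,1)=\min\{s,t\}$. Thus $\gamma|_\Gamma$, and hence $\gamma$, has upper local dimension at most $\max\{s,t\}$ almost everywhere on $\Gamma$. Letting $r_0\to0$ deals with almost every point off the diagonal.

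If $\gamma$ charges the diagonal, then its restriction there has equal marginals, absolutely continuous with respect to both $\mu$ and $\nu$. Hence $s=t$, and the restriction is exact dimensional of dimension $s$. This gives the upper bound on the diagonal too. \hfill\qed

\section{Discussion of hypotheses and further questions}

\noindent\textbf{Regularity:} Condition (\ref{regular}) enters only in Step 1 of the proof of Proposition \ref{directional}. We have not proved it for every pair of systems with different rotation groups in dimension $d\geq3$, although we know of no pair for which it fails. Algom and Shmerkin \cite[Remark 4.2]{AS} ask whether $\dim P_{OU}\mu=f(U)$ for all $O\in G$. A positive answer, together with exact dimensionality of these projections, would make every pair regular.

\medskip
\noindent\textbf{Degenerate measures:} Some assumption excluding hyperplanes is needed. If $\mu$ and $\nu$ lie on perpendicular lines, then every coupling is $W_2$-optimal, and the marginals do not determine its dimension.

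\medskip
\noindent\textbf{Monotone couplings:} The upper bound in Theorem \ref{dimension} uses only (\ref{two}), but the lower bound needs more. Let $\mu$ be as in Section \ref{example} with $v_1\perp v_2$, and let $\nu$ be its image under a rotation $J$ through a right angle. The coupling carried by the graph of $J$ satisfies (\ref{two}) and has dimension $s$, whereas the optimal coupling has dimension $2(s-\sigma)>s$.

\medskip
\noindent\textbf{Other moments:} Theorem \ref{moments} is false for $\rho=1$. For weights $(p,1-p)$ and $(q,1-q)$ with $p<q$, the $W_1$-optimal coupling found in \cite{fraser} is self-similar with weights $(p,q-p,1-q)$, so its dimension exceeds that of either marginal. For $\rho\neq2$ and unbalanced measures, the matrix which decides whether two directions are perpendicular varies with $x-y$. We do not know whether optimal couplings are exact dimensional in that case.

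\medskip
\noindent\textbf{Exceptional points and the distance itself:} Our results describe the optimal coupling near typical points. They do not give the value of $W_2(\mu,\nu)$, nor the dimension of the set on which the Brenier map has a prescribed H\"older exponent other than $\kappa$. It would be interesting to know whether this multifractal spectrum can also be expressed through projections of the marginals.

\end{document}
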